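# A Sharp Analysis of Bag Size Leakage in Averaged Set Kernels for Multiple-Instance Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Set kernels for multiple-instance (MI) classification are often divided by the bag size so that a classifier cannot respond to it. We ask how much size information survives this division. Suppose that all instances come independently from one distribution, and that the two classes differ only in having $m$ or $n>m$ instances per bag. We show that (i) for $n=m+1$ the best accuracy of an averaged kernel is exactly $\frac12+\frac12(\frac{m}{m+1})^{m+1}$, which increases to 68.4%, and an exact formula holds whenever $n/m$ is close to 1, (ii) the best area under the ROC curve tends to $0.6024\ldots$ as $n/m\to1$, and (iii) when $n$ is a multiple of $m$ or much larger than $m$, averaging leaks exactly as much as the maximum rule of instance-based methods. The proofs give sharp inequalities for the signs of random walks, with no assumption on the step distribution.

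## 1. Introduction

In drug activity prediction, a molecule is described by a collection of its conformations, and some molecules have many more conformations than others. In the MUSK2 dataset (Dietterich et al., 1997), active molecules have 26 on average and inactive ones have 89. A classifier might therefore do well by counting conformations, without learning which shapes bind.

In the MI framework such a collection is a *bag* and its members are *instances*. Instance-based support vector machines (SVMs) score a bag by its highest-scoring instance (Andrews et al., 2003). Set kernels add the instance scores and then normalize (Gärtner et al., 2002). In the preliminary version of their study of MI SVMs, Doran & Ray (2014) identify bag size as a source of unsoundness for set kernels. They draw every instance from one Gaussian distribution and let only the bag size depend on the label. Unnormalized kernels and kernels with feature space normalization learn this task. Averaging normalization appears to remove the effect, and the authors regard size as unavailable to instance-based methods.

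This experiment raises a question: *how well can an averaged set kernel classify bags from their size alone?* One might expect the answer to approach chance as the two sizes become close. Below, we show that it does not, and we find the optimal constants. Bags of 1000 and 1001 instances can be told apart with accuracy 68.4%, whereas bags of 5 and 10 instances allow only 62.5%.

## 2. Accuracy and Ranking from Bag Size Alone

We first turn the question into one about sums of independent random variables.

**Definition 1.** *In the* size-only problem *with sizes $m<n$, a bag has $m$ or $n$ instances with equal probability, and its size is its label. All instances are drawn independently from one distribution $\mu$ on a Euclidean space.*

The set kernel with averaging normalization (NSK-AV) gives a bag $B$ the score $|B|^{-1}\sum_{x\in B}f(x)+b$, where $f$ belongs to the function space of the instance kernel. Only the law of $X=f(x)+b$ matters. Let $S_j$ be the sum of $j$ independent copies of $X$, let $S'_j$ be an independent copy of $S_j$, and put $a_j=\Pr(S_j>0)$.

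**Definition 2.** *The* accuracy leak *and the* ranking leak *are*
$$\Delta(m,n)=\sup_X\,(a_m-a_n),\qquad \Gamma(m,n)=\sup_X\,\mathbb E\operatorname{sign}\Big(\frac{S_m}{m}-\frac{S'_n}{n}\Big),$$
*where $X$ ranges over all real random variables.*

Replacing $X$ by $\eta-X$ and letting $\eta\downarrow0$ reverses the sign of both expressions. Thus it does not matter which class is called positive, and $\Delta$ is the largest possible Kolmogorov distance between sample means of sizes $m$ and $n$. We write AROC for the area under the ROC curve, with ties counted as one half.

**Proposition 1.** *For every $\mu$ and every instance kernel, an NSK-AV classifier has accuracy at most $(1+\Delta)/2$ and AROC at most $(1+\Gamma)/2$. For any atomless $\mu$ and any fixed Gaussian kernel, these bounds are the suprema.*

*Proof.* The upper bounds follow from the definitions. For the converse, replace $X$ by $X-\eta+\eta^2G$, with $G$ an independent standard Gaussian. Both expressions in Definition 2 converge to their original values as $\eta\downarrow0$, so continuous laws suffice. At such a law, both expressions are continuous under convergence in probability. Every law is that of $f(x)$ for some measurable $f$, because $\mu$ is atomless. Finally, the function space of a Gaussian kernel is dense in $L^2(\mu)$ (Steinwart & Christmann, 2008, Chapter 4), and hence dense in probability. ∎

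For comparison, consider the *maximum rule*, which scores a bag by $\max_{x\in B}f(x)+b$. At any threshold, it rejects the two classes with probabilities $u^m$ and $u^n$ for some $u$. Its best AROC is therefore $n/(m+n)$, and its accuracy leak is
$$\Delta_0(m,n)=\max_{0\le u\le1}(u^m-u^n)=\Big(1-\frac mn\Big)\Big(\frac mn\Big)^{m/(n-m)}.$$
So instance-based classifiers can also use size, although their advantage vanishes as $n/m\to1$. For averaging we need a second quantity,
$$\Delta_1(m,n)=\max_{0\le p\le1}\big[(1-p)^n+np(1-p)^{n-1}-(1-p)^m\big].$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For every $m\ge1$, $\ \Delta(m,m+1)=\big(\frac m{m+1}\big)^{m+1}$.*

*(b) If $m<n\le(1+c)m$, then $\Delta(m,n)=\Delta_1(m,n)$. This tends to $1/e$ as $n/m\to1$.*

*(c) If $m$ divides $n$ or $n\ge Cm$, then $\Delta(m,n)=\Delta_0(m,n)$.*

**Theorem 2.** *Let $I_0(x)=\sum_{i\ge0}(x/2)^{2i}/(i!)^2$. As $n/m\to1$ with $n>m$,*
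$$\Gamma(m,n)\longrightarrow\kappa:=\max_{x>0}\frac{I_0(x)-1}{e^x-1}=0.2048\ldots$$

The closest previous work is by Bellec & Fritz (2024), who study how likely a linear inequality between i.i.d. variables can be. In our notation they show that $\Gamma(1,2)=1/3$. They leave the general comparison of two sample means open (their problem (3.4)), and $\Gamma$ corresponds to its case $\alpha=1$.

Further values of $\Gamma$ follow from the Manickam–Miklós–Singhi (MMS) inequality, stated as Fact 3 below. Pokrovskiy (2015) proved it in a linear range, and Fan & Chen (2026) recently proved it in the full conjectured range (see also arXiv:2612.08455 and arXiv:2612.12625). We record the following direct consequence.

**Proposition 2.** *If $n=2m$ or $n\ge3m$, then $\Gamma(m,n)=(n-m)/(n+m)$, as for the maximum rule.*

The MMS inequality does not apply to nearby sizes, which are the subject of Theorems 1(a), 1(b) and 2. For distant sizes it gives the linear bound $1-a_n\le\frac nm(1-a_m)$. Theorem 1(c) needs a stronger, multiplicative bound, which we prove as Proposition 3. The quantities $1/e$ and $e^{-x}I_0(x)$ are known from bounds on point probabilities of random sums (Kanter, 1976; Fox et al., 2021). Our arguments draw on that work and on the chain idea of Erdős (1945).

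## 3. Theoretical Analysis of the Size Regimes

We use the Berry–Esseen theorem and four other known results.

**Fact 1** (Montgomery-Smith, 1993). *For sums of i.i.d. variables, $j\le l$ and $t\ge0$, we have $\Pr(|S_j|>t)\le3\Pr(|S_l|>t/10)$.*

**Fact 2** (Kolmogorov–Rogozin; Rogozin, 1961). *Let $Q(Y;t)=\sup_x\Pr(x\le Y\le x+t)$. For independent $Y_i$ and $t>0$, $\ Q(\sum_iY_i;t)\le C_0\big(\sum_i(1-Q(Y_i;t))\big)^{-1/2}$, where $C_0$ is absolute.*

**Fact 3** (MMS; Fan & Chen, 2026). *If $l\ge4j$ real numbers have nonpositive sum, then at least a fraction $j/l$ of their $j$-element subsets have nonpositive sum.*

**Fact 4** (Kallenberg, 2002, Chapter 15). *Let $m\to\infty$, with the law of $X$ allowed to vary. If $S_m$ converges in distribution to a translated Poisson variable of rate 1, then for each fixed $0<t<1/2$,*
$$m\Pr(|X-1|\le t)\to1,\qquad m\Pr(|X|>t,\ |X-1|>t)\to0.$$

**Counting Classifiers.** Let $X=1$ with probability $u$, and $X=-n$ otherwise. Then $a_m-a_n=u^m-u^n$, so $\Delta\ge\Delta_0$.

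Next let $X=\xi-1/n$, where $\xi$ indicates a region of probability $p$. A small bag has a positive score if it has one instance in the region, but a large bag needs two. This gives $\Delta\ge\Delta_1$. Taking $p=1/n$ shows that $\liminf\Delta_1\ge1/e$ as $n/m\to1$.

**Adjacent Sizes.** The upper bounds start from a decomposition of the probability that a walk crosses zero at a given step.

**Lemma 1.** *Let $Z_1,\dots,Z_{k+1}$ be i.i.d. with $p=\Pr(Z_1>0)$, and let $R$ be independent of them. Put $w_j=\binom kjp^j(1-p)^{k+1-j}$. There are $e_j\ge0$ with $\sum_je_j\le1$ such that*
$$\Pr\Big(R+\sum_{i\le k}Z_i>0\ge R+\sum_{i\le k+1}Z_i\Big)=\sum_{j=0}^kw_je_j,$$
*where the $j$th term is the contribution from exactly $j$ of $Z_1,\dots,Z_k$ being positive. Moreover, $w_j\le(\frac k{k+1})^{k+1}$ for $j\ge1$.*

*Proof.* The cases $p\in\{0,1\}$ are trivial. Otherwise let $G_i$ and $N_i$ be independent copies of $Z_1$, conditioned to be positive and nonpositive respectively. Define
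$$T_j=R+\sum_{i=1}^jG_i+\sum_{i=j+2}^{k+1}N_i,\qquad E_j=\{T_j>0\ge T_j+N_{j+1}\}.$$
A crossing requires $Z_{k+1}\le0$, so the identity holds with $e_j=\Pr(E_j)$. For $j<l$,
$$T_l+N_{l+1}-T_j=\sum_{i=j+1}^lG_i-\sum_{i=j+2}^lN_i>0.$$
Hence $E_j$ excludes $E_l$, and $\sum_je_j\le1$.

Put $h_j=j^j/j!$. Maximizing over $p$ gives
$$w_j\le\Big(1-\frac j{k+1}\Big)\frac{h_jh_{k+1-j}}{h_{k+1}}.\tag{1}$$
The ratio $h_{j+1}/h_j=(1+1/j)^j$ increases, so $h_jh_{k+1-j}$ is log-convex in $j$. It is also symmetric. The bound (1) is therefore largest at $j=1$, where it equals $(\frac k{k+1})^{k+1}$. ∎

Take $k=m$, $R=0$ and single steps as the $Z_i$. Then $e_0=0$, and
$$a_m-a_{m+1}\le\Pr(S_m>0\ge S_{m+1})\le\Big(\frac m{m+1}\Big)^{m+1}.$$
The right side equals $\max_p mp(1-p)^m=\Delta_1(m,m+1)$. This proves Theorem 1(a).

**Nearby Sizes.** Put $d=n-m$ and $k=\lfloor m/d\rfloor$, and assume $k\ge1$. Split $S_n$ into a remainder $R$ of fewer than $d$ steps and blocks $Z_1,\dots,Z_{k+1}$ of $d$ steps each. The term $j=0$ of Lemma 1 requires $|R|>\sum_{i\le k}|Z_i|$. By Fact 1, its probability is at most
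$$3\Pr\Big(11|Z_{k+1}|>\sum_{i\le k+1}|Z_i|\Big)\le\frac{30}{k+1},$$
since at most ten terms can each exceed one eleventh of the total. Therefore
$$a_m-a_n\le\sum_{j\ge1}w_je_j+\frac{30}{k+1}\le\frac1e+\frac{30(n-m)}m.\tag{2}$$
This proves the limit in Theorem 1(b). Appendix A obtains the exact formula by analyzing the laws that nearly attain (2).

**Distant Sizes.** Independence gives $a_{j+l}\ge a_ja_l$. If $m$ divides $n$, it follows that $a_n\ge a_m^{n/m}$, and hence $a_m-a_n\le\Delta_0$. Appendix B removes the divisibility assumption when $a_m$ is near 1.

**Proposition 3.** *There is an absolute $\alpha_0>0$ such that $a_n\ge a_m^{n/m}$ whenever $a_m\ge1-\alpha_0$ and $n\ge1600m$.*

Choose $C\ge1600$ so that $\Delta_0\ge1-\alpha_0$ for $n\ge Cm$. If $a_m<1-\alpha_0$, then $a_m-a_n\le\Delta_0$ trivially. Otherwise Proposition 3 gives the same conclusion. This proves Theorem 1(c). Pokrovskiy's published version of Fact 3, with $10^{46}$ in place of 4, also suffices here, with larger constants.

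**Ranking.** For lower bounds we use the tie-breaking construction of Bellec & Fritz (2024, Proposition 3.3). Let $\xi$ take finitely many values, and let $M$ be the difference of the two sample means when $X=\xi$. Now take $X=\sum_{l\le L}\theta^l\xi_l$, with independent copies $\xi_l$ and small $\theta>0$. The first level without a tie decides the comparison. Letting $L\to\infty$ gives
$$\Gamma(m,n)\ge\frac{\mathbb E\operatorname{sign}M}{\Pr(M\ne0)}.\tag{3}$$

Let $\xi$ be Bernoulli with mean $x/(2m)$. As $n/m\to1$, the counts $i,j$ in the two bags converge to independent Poisson variables of mean $x/2$. The cases $i>j$ and $i<j$ cancel in the limit, while every case $i=j\ge1$ has $M>0$. The right side of (3) thus tends to
$$\frac{e^{-x}(I_0(x)-1)}{1-e^{-x}}.$$
This is the lower bound in Theorem 2. Appendix C proves the upper bound.

For Proposition 2, let $-\xi$ be Bernoulli with mean tending to zero. Then (3) gives $\Gamma\ge(n-m)/(n+m)$. Conversely, we may assume that $X$ is continuous. Condition on the unordered $m+n$ values and subtract their mean. The small bag then has nonpositive sum with probability at least $m/(m+n)$. This follows from Fact 3 when $n\ge3m$, and from a random partition into three equal parts when $n=2m$. Ties have probability zero, so the upper bound follows.

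## 4. Numerical Evaluation

Table 1 evaluates our formulas. Its first three rows use large bags of size 10, the positive bag size in the experiment of Doran & Ray.

*Table 1.* Best possible performance from size alone. The dash marks a value that we have not determined.

| $(m,n)$ | Accuracy, NSK-AV | Accuracy, maximum | AROC, NSK-AV | AROC, maximum |
|---|---|---|---|---|
| $(2,10)$ | 0.767 | 0.767 | 0.833 | 0.833 |
| $(5,10)$ | 0.625 | 0.625 | 0.667 | 0.667 |
| $(9,10)$ | 0.674 | 0.519 | – | 0.526 |
| $n/m\to1$ | 0.684 | 0.500 | 0.602 | 0.500 |

**Effect of the Size Ratio.** Every pair of distinct sizes allows accuracy above 59%. To see this, put $r=n/m$. If $r\ge5/3$, then $\Delta_0\ge0.4\cdot0.6^{3/2}>0.18$. If $r\le5/3$, take $X=\xi-1/n$ with $\xi$ Poisson of mean $1/(2m)$. This gives $\Delta\ge(1+r/2)e^{-r/2}-e^{-1/2}>0.18$.

The intermediate ratios involve other classifiers. For $n<2m$, take $X=2/n-\xi$ with $\xi$ Poisson of mean $\lambda/m$. Then
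$$\Delta\ge(1+\lambda)e^{-\lambda}-(1+r\lambda)e^{-r\lambda}.$$
With $\lambda=\ln4$, this shows that $\Delta(m,2m-1)>0.36$ for large $m$, although $\Delta(m,2m)=1/4$.

**Effect of Training.** Our theorems describe the best classifier available, which training need not find. The two classes have the same expected score, so by Jensen's inequality a constant classifier minimizes the population hinge loss. This is consistent with the observations of Doran & Ray. On a finite sample, however, the trained SVM can leak.

**Proposition 4.** *Let $\mu$ have a density. Train a soft-margin NSK-AV SVM on equally many bags of each size, with a fixed positive penalty and instance kernel $e^{-\gamma\|x-z\|^2}$. As $\gamma\to\infty$, its expected test AROC tends to $(m^2+n^2)/(m+n)^2>1/2$.*

*Proof.* Almost surely, the Gram matrix tends to the diagonal matrix with entries $1/|B_i|$. The dual solutions converge to the unique solution of the limiting problem. By symmetry and the dual equality constraint, its coordinates are equal, and they are positive.

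Consider one test bag of each size. Distances between test and training instances are almost surely distinct, so the closest such pair eventually decides the ranking. The ranking is correct exactly when both members of this pair come from large bags or both come from small bags. By exchangeability, the closest pair is uniform among all pairs, which gives the formula. ∎

## 5. Conclusion

We have measured how much bag size information survives averaging normalization. For distant sizes, averaging leaks exactly as much as the maximum rule. For nearby sizes, the maximum rule falls to chance, while averaging still permits accuracy 68.4% and AROC 0.602. We have not made the constants $c$ and $C$ explicit. The exact accuracy at most intermediate ratios, and the exact AROC for fixed nearby sizes, remain open.

## Appendix A. Proof of Theorem 1(b)

Suppose that no $c$ works. Then there is a sequence of sizes and laws with $n/m\to1$ and $a_m-a_n>\Delta_1(m,n)$. All limits below are along this sequence. We keep the notation $d,k,R,Z_i$ of (2), and the notation of Lemma 1.

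**Step 1: The sum is asymptotically Poisson.** By (1) and log-convexity, $\max_{j\ge2}w_j\le2/e^2+o(1)$. Also $w_1\le1/e$. Since $a_m-a_n\ge1/e-o(1)$, inequality (2) forces $e_1\to1$ and $w_1\to1/e$. In particular, $kp\to1$.

Choose $\eta\to0$ with $\eta>1-e_1$. Choose $s$ with
$$\Pr(T_1>s)\le\sqrt\eta\le\Pr(T_1\ge s).$$
The variables $T_1$ and $N_2$ are independent, and $0<T_1\le-N_2$ with probability at least $1-\eta$. Hence eventually $s>0$, and
$$\Pr(0<T_1\le s)\to1,\qquad\Pr(N_2>-s)\le\sqrt\eta.$$

Write $T_1=R+G_1+V$, where $V$ is a sum of $k-1$ copies of $N_1$. Conditioning on $R+G_1$ yields a number $y$ with $\Pr(|V+y|\le s)\to1$. By Fact 1, uniformly for $j\le k-1$,
$$\Pr\Big(\Big|N_1+\dots+N_j+\frac{jy}{k-1}\Big|\le10s\Big)\to1.$$
With probability tending to one, $N_1+\dots+N_{20}\le-20s$. Taking $j=20$ therefore gives $s\le2y/(k-1)$. Thus $y>0$, and we rescale so that $y=1$.

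Now $V\to-1$, $T_1\to0$ and $N_1\to0$ in probability. Since $p\to0$, also $Z_1\to0$, and Fact 1 gives $R\to0$. It follows that $G_1\to1$ in probability. The number of positive blocks converges to a Poisson variable of rate 1. Hence $S_m$ converges in distribution to that variable minus 1.

**Step 2: Splitting single steps.** Call a step *large* if it exceeds $3/4$, and let $q$ be the probability of this event. Let $U,U_1,U_2,\dots$ be independent steps conditioned to be large. Let $V_j$ be an independent walk whose steps are conditioned not to be large. By Fact 4, $mq\to1$, while $U\to1$ and $V_1\to0$ in probability.

Up to an error tending to zero in probability, $S_m$ is therefore distributed as $J+V_m$, with $J\sim\operatorname{Bin}(m,q)$ independent of $V_m$. The Poisson characteristic function has no zeros, so $V_m\to-1$ in probability. Put $W_j=V_j+j/m$. Fact 1, applied to at most two pieces, gives
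$$\max_{j\le n}\Pr(|W_j|>t)\to0\quad\text{for every fixed }t>0.\tag{4}$$

For $l\in\{m,n\}$, define
$$b_l(j)=\Pr(\operatorname{Bin}(l,q)=j),\qquad f_l(j)=\Pr(U_1+\dots+U_j+V_{l-j}>0).$$
Then $a_l=\sum_jb_l(j)f_l(j)$, and $f_l$ is nondecreasing. Put $\beta=1-b_n(0)-b_n(1)$. Since $1-b_m(0)-\beta\le\Delta_1$,
$$a_m-a_n\le\Delta_1+\big[b_m(0)f_m(0)-b_n(1)f_n(1)\big]+\big[\beta(1-f_n(2))-b_m(1)(1-f_m(1))\big].\tag{5}$$
Here $\beta\to1-2/e$, and the other three coefficients tend to $1/e$. We show that both brackets are eventually nonpositive.

**Step 3: The first bracket.** Let $\tau$ be the first $j$ with $W_j>1/8$. Then $W_\tau\le7/8+1/m$. The event $V_m>0$ requires $\tau\le m$ and a further increase of more than $1/8-1/m$. By the Markov property and (4),
$$f_m(0)\le o(1)\Pr(\tau\le m).$$
On the other hand, $U-(n-1)/m\to0$ in probability and $n-1\ge m$. The same reasoning gives $f_n(1)\ge(1-o(1))\Pr(\tau\le m)$. So the first bracket is eventually nonpositive.

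**Step 4: The second bracket.** Put $\zeta=1-f_m(1)$ and $\rho=\Pr(V_{d-1}<-1/4)$. Two large steps sum to more than $3/2$, so
$$1-f_n(2)\le\Pr(V_{m-1}<-5/4)+\rho.$$
The first term is at most $\zeta/\Pr(U\le5/4)=(1+o(1))\zeta$.

To bound $\rho$, split $V_{m-1}$ into ten pieces of length $d-1$ and a remainder. For $i\le10$, consider the event that

- piece $i$ is below $-1/4$,
- the other nine pieces lie in $[-0.01,0.01]$, and
- $U$ plus the remainder is at most $0.1$.

These ten events are disjoint, and each implies $U+V_{m-1}\le0$. By (4), each has probability $(1-o(1))\rho$. Hence $\rho\le(0.1+o(1))\zeta$, and $1-f_n(2)\le(1.1+o(1))\zeta$.

Since $1.1(1-2/e)<1/e$, the second bracket is eventually nonpositive. Then (5) contradicts the choice of the sequence. ∎

## Appendix B. Proof of Proposition 3

Because $a_{n+m}\ge a_na_m$, we may assume that $r=n/m\in[1600,1601)$. The case $m=1$ follows from divisibility, so let $m\ge2$. Put $\alpha=1-a_m$. Below, $o(1)$ refers to $\alpha\to0$, uniformly in the sizes and the law.

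By Fact 3 and exchangeability, every random walk satisfies
$$\Pr(S_l\le0)\le\frac lj\Pr(S_j\le0)\qquad(l\ge4j).\tag{6}$$
For $m/2\le j\le n$, we obtain $\Pr(S_j\le0)^8\le\Pr(S_{8j}\le0)\le8r\alpha$. Thus
$$\Pr(S_j\le0)=o(1)\qquad(m/2\le j\le n).\tag{7}$$

**Step 1: Separating very negative steps.** Choose $L$ with
$$\Pr(S_{m-1}>L)\le0.1\le\Pr(S_{m-1}\ge L).$$
By (7), $L>0$. Call a step *bad* if it is below $-L$, and let $\pi$ be the probability of this event.

Each of the $m$ events $\{X_i<-L,\ S_m-X_i\le L\}$ implies $S_m<0$. Each has probability between $0.9\pi$ and $\pi$, and each pairwise intersection has probability at most $\pi^2$. The second moment inequality gives $\alpha\ge0.81\,m\pi/(1+m\pi)$. Hence $n\pi=o(1)$.

Let $V_j$ be the walk whose steps are conditioned not to be bad. For $j\le n$, it is within total variation distance $o(1)$ of $S_j$, so it also satisfies (7). Let $-Y$ be an independent bad step. (If $\pi=0$, take any constant $Y>L$.) Define
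$$\delta_j=\Pr(V_j\le0),\qquad g_j=\Pr(V_{j-1}>Y),\qquad\theta=\frac\pi{1-\pi}.$$
Replacing another step by a bad one lowers the sum. Conditioning on the number of bad steps therefore gives
$$\frac{a_m}{(1-\pi)^m}\le1-\delta_m+(1+o(1))m\theta g_m,\qquad\frac{a_n}{(1-\pi)^n}\ge1-\delta_n+n\theta g_n.$$
Both $\delta_m$ and $m\theta$ are $o(1)$. For small $\alpha$, the $r$th power of the first bound is thus at most $1-r\delta_m/2+2n\theta g_m$. It suffices to prove that $g_n\ge2g_m$ and $\delta_n\le r\delta_m/2$.

**Step 2: The bound on $g_n$.** Fix $x>L$, and put $v=\Pr(V_{m-1}>x)\le0.1+o(1)$. Split $V_{n-1}$ into three blocks of length $m-1$ and a remainder. Require one block to exceed $x$, the other two to lie in $(0,x]$, and the remainder to be positive. By (7),
$$\Pr(V_{n-1}>x)\ge3v\,(0.9-o(1))^2(1-o(1))\ge2v.$$
Averaging over $x=Y$ gives $g_n\ge2g_m$.

**Step 3: The bound on $\delta_n$.** We have $\Pr(|V_{m-1}|>L)\le0.1+o(1)$. By Fact 1, $\Pr(|V_j|>10L)\le1/2$ for all $j\le m-1$.

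Let $\tau$ be the first $j$ with $V_j<-10L$. The Markov property gives $\delta_m\ge\Pr(\tau\le m)/2$. Since $V_\tau\ge-11L$, ending below $-21L$ requires a second such descent. Hence
$$\Pr(V_m<-21L)\le\Pr(\tau\le m)^2\le4\delta_m^2.$$

Next split $V_{399m}$ into 398 blocks of length $m-1$ and a remainder. With probability $1-o(1)$, all these pieces are positive. Each block is at least $L$ with probability at least $0.09$. By Chebyshev's inequality,
$$\Pr(V_{399m}\le21L)\le\Pr(\operatorname{Bin}(398,0.09)\le20)+o(1)\le1/4.$$

If $V_{400m}\le0$, then one of its 400 blocks of length $m$ is nonpositive. Either that block is below $-21L$, or the other blocks sum to at most $21L$. Therefore $\delta_{400m}\le400(4\delta_m^2+\delta_m/4)$. Applying (6) to the walk $V$ gives
$$\delta_n\le r(4\delta_m^2+\delta_m/4)\le r\delta_m/2.\qquad∎$$

## Appendix C. Proof of the Upper Bound in Theorem 2

We first bound the probability that a symmetric sum cancels almost completely. The second half of the proof adapts the Bessel bound of Kanter (1976) to the largest scale present in the sample.

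**Lemma 2.** *Let $Y_1,\dots,Y_k$ be i.i.d. and symmetric, and put $Y^*=\max_i|Y_i|$. As $k\to\infty$ through even integers, uniformly over the law,*
$$\Pr\Big(Y^*>0,\ \Big|\sum_iY_i\Big|\le Y^*/\sqrt k\Big)\le\kappa+o(1).$$

*Proof.* Call this event $F$. Fix $0<\eta<1/4$ and an integer $K$. Let $U$ be an independent uniform variable on $[0,1]$, and divide $(0,\infty)$ into bands $(t_l,t_{l+1}]$, where $t_l=k^{(l+U)/4}$ for $l\in\mathbb Z$.

When $Y^*>0$, let $t$ be the lower endpoint of the band containing $Y^*$. Let $T$ be the sum of those $Y_i$ with $|Y_i|>t$, and let $T'$ be the sum of the others. On $F$ we have $|T+T'|\le tk^{-1/4}$. We claim that
$$\Pr(F,\ |T|>2\eta t)\le O(\eta+K^{-1/2})+o(1).\tag{8}$$

Given $U$ and the magnitudes $|Y_i|$, the signs are independent and fair. There are three cases.

1. At least $K$ magnitudes exceed $t$. By Fact 2, the conditional probability of $F$ is $O(K^{-1/2})$.
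2. Fewer than $K$ magnitudes exceed $t$, and some magnitude lies in $(\eta^3t,t]$. Then a band endpoint lies within a factor $\eta^{-3}$ above one of the $K$ largest magnitudes. Averaging over $U$, this case has probability at most $12K\ln(1/\eta)/\ln k=o(1)$.
3. Every term of $T'$ has magnitude at most $\eta^3t$. Let $\sigma^2$ be the conditional variance of $T'$. If $\sigma>\eta^2t$, the Berry–Esseen theorem bounds the conditional probability of $F$ by $O((tk^{-1/4}+\eta^3t)/\sigma)=O(\eta)+o(1)$. If $\sigma\le\eta^2t$, then for large $k$ the event in (8) requires $|T'|>\eta t$, which has conditional probability at most $\eta^2$.

This proves (8).

Now condition on $U$ and on the band $(t,t']$ that contains $Y^*$. Equivalently, draw the $Y_i$ independently subject to $|Y_i|\le t'$, and then require at least one magnitude to exceed $t$. Let $q=\Pr(|Y_1|>t\mid|Y_1|\le t')$, and let $\hat Y$ have the law of $Y_1$ given $t<|Y_1|\le t'$.

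The function $\varphi(x)=(1-|x|/t)_+$ is the characteristic function of a symmetric variable $\Theta$. Let $W$ be a sum of $J\sim\operatorname{Bin}(k,q)$ fair signs, with $W$, $\Theta$ and $\hat Y$ independent. Before we impose the requirement that some magnitude exceeds $t$, Jensen's inequality for the even power $k$ gives
$$\mathbb E\varphi(T)=\mathbb E_\Theta\big(1-q+q\,\mathbb E_{\hat Y}\cos\Theta\hat Y\big)^k\le\mathbb E\big(1-q+q\cos\Theta\hat Y\big)^k=\mathbb E\varphi(\hat YW)=\Pr(W=0).$$
The last equality uses $|\hat Y|>t$.

The empty sum contributes $(1-q)^k$ to each side. Subtracting it and renormalizing, we find that the conditional expectation of $\varphi(T)$ is at most $\mathbb E[u_J\mid J\ge1]$. Here $u_j$ is the probability that $j$ fair signs sum to zero.

Along any sequence with $kq\to x\in(0,\infty)$, this bound tends to
$$\frac1{e^x-1}\sum_{i\ge1}\binom{2i}i4^{-i}\frac{x^{2i}}{(2i)!}=\frac{I_0(x)-1}{e^x-1}.$$
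If $kq\to0$ or $kq\to\infty$, it tends to zero, because $u_1=0$ and $u_j\to0$. So the bound is at most $\kappa+o(1)$, uniformly in $q$. It follows that
$$\Pr(Y^*>0,\ |T|\le2\eta t)\le\frac{\kappa+o(1)}{1-2\eta}.$$
Combine this with (8), and let $K\to\infty$ and $\eta\to0$. ∎

*Proof of the upper bound.* Put $d=n-m$. Write the sum of the small bag as $S$, and that of the large bag as $S'+Z_0$, where $S'$ has $m$ steps and $Z_0$ has $d$ steps. The difference of the two means has the sign of $S-S'+H$, where
$$H=\frac{d(S+S')-2mZ_0}{m+n}.$$
Exchanging $S$ and $S'$ preserves both $H$ and the joint law. Averaging over this exchange gives
$$\mathbb E\operatorname{sign}(S-S'+H)\le\Pr(H>0,\ |S-S'|\le H).\tag{9}$$

Translating $X$ changes neither $S-S'$ nor $H$, so assume that $Z_0$ has median zero. Let $k$ be the largest even integer not exceeding $m/d$. Then $k\to\infty$. Write
$$S=R+\sum_{i=1}^kZ_i,\qquad S'=R'+\sum_{i=1}^kZ'_i,$$
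with blocks of $d$ steps and remainders of fewer than $2d$ steps. Put $Y_i=Z_i-Z'_i$.

Fix $K$, and choose $L\ge0$ with $\Pr(|Z_0|>L)\le K/k\le\Pr(|Z_0|\ge L)$. With probability $1-o(1)$, all of the following hold:

- $|Z_0|\le L$ and $|R|,|R'|\le20L$, by Fact 1.
- No pair $Z_i,Z'_i$ has both magnitudes above $L$, by a union bound.
- At most $\sqrt k$ of the $2k$ blocks have magnitude above $L$, by Markov's inequality.

On this event every block has magnitude at most $L+Y^*$. Since $d/(m+n)\le1/(2k)$, for large $k$ we get
$$H\le L+\frac{40L+2kL+\sqrt k\,Y^*}{2k}\le3L+\frac{Y^*}{2\sqrt k}.$$
The event in (9) then implies that $L$ and $Y^*$ are not both zero, and that $|\sum_iY_i|\le43L+Y^*/(2\sqrt k)$. Hence either the event of Lemma 2 occurs, or $L>0$ and $|\sum_iY_i|\le86L$.

It remains to bound the second possibility. An interval of length $L/2$ that contains zero misses the event $|Z_0|\ge L$. An interval that does not contain zero has probability at most $1/2$, because zero is a median. So $Q(Z_0;L/2)\le1-K/k$ for large $k$. By Fact 2, the second possibility has probability $O(K^{-1/2})$.

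All estimates are uniform in the law of $X$. Therefore $\limsup\Gamma(m,n)\le\kappa+O(K^{-1/2})$, and letting $K\to\infty$ completes the proof. ∎
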